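# Maximum-Variance Experimental Design Can Miss the True Dynamics on an Open Set of Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Maximally Informative Next Experiment (MINE) rule measures a system where its predicted output has the largest variance. Dinh, Rundell and Buzzard proved that the resulting Expected Dynamics Estimator (EDE) is consistent on a finite parameter space $\Omega$. We determine how far this result extends for exact data, the quadratic likelihood and an interval of available times. We construct an identifiable polynomial model with three parameters in which, for an open set of true parameters, every run of MINE yields the wrong dynamics. The design points converge to times at which the true trajectory crosses a false one. For Lipschitz models with at most two parameters, the EDE is always consistent. For smooth models with many parameters, the prior probability of failure can be arbitrarily close to one. For finite $\Omega$ and bounded outputs, $O(|\Omega|)$ experiments give any fixed accuracy. The exponent is optimal, even for uniform grids in polynomial models with three parameters.

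**AMS subject classification.** 62L05, 62K05, 62F15, 92C45.

## 1. Introduction

When measurements are expensive, it is natural to let a model decide where to take them. The MINE algorithm of [4, 5] weights each parameter vector by its fit to the existing data and measures next where the weighted trajectories disagree most. Dinh, Rundell and Buzzard [3] estimate the dynamics by the weighted mean trajectory, which they call the EDE. For exact data they prove its consistency when the parameter space is finite, or when the outputs and times are discretized [3, Theorems 3.2–3.4].

They leave the undiscretized case open. They observe that a neighbourhood of the true parameter might lose its weight to another region, and they regard this as perhaps unlikely in practice.

Results on related designs support that view. Paninski [10] initiated an asymptotic theory of greedy information maximization. Under compactness, equicontinuity and identifiability assumptions, Kujala [8] proved that this design is consistent at prior-almost every parameter. Bect, Bachoc and Ginsbourger [1] proved almost sure consistency for a class of greedy Gaussian process designs. Yarotsky [13] gave smooth functions on which expected improvement fails, but such functions are negligible under the prior [1]. Ratcliff [11] recently observed in simulations that a posterior-weighted design can dwell on a wrong model.

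The almost-everywhere theorems use martingale arguments in the tradition of Doob [6], which require the data to follow the assumed likelihood. The exact data of [3] do not. We therefore ask two questions.

- **(A)** On an open parameter space, is the EDE consistent at least for almost every true parameter?
- **(B)** On a finite parameter space, how many experiments may be needed?

The answer to (A) is no. A false trajectory can survive only if the measurements are taken very close to the times at which it crosses the true one. This looks like a coincidence that a perturbation of the truth would destroy. We show that MINE can instead *find* the crossing times, through a stable feedback loop. To our knowledge, this is the first example in which the design fails on a set of positive prior probability, with exact data and a smooth finite-dimensional model containing the truth. The same construction answers (B): the worst case is $|\Omega|^{1-o(1)}$.

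Two ingredients have precedents. Convergence to an action at which two hypotheses agree is known as incomplete learning in dynamic pricing [7, 9]. There the policy pursues revenue, whereas MINE pursues only information. The advantage that degenerate parameter regions have in an integrated likelihood is the subject of singular learning theory [12].

Section 2 sets out the framework and the models. Section 3 treats (A). It proves consistency with at most two parameters (Theorem 3.1), the main stability result (Theorem 3.2), and its consequences (Theorems 3.3 and 3.4). Section 4 treats (B). Section 5 records, for contrast, that noise of the assumed size restores almost-everywhere consistency. Section 6 proves the supporting lemmas.

## 2. Mathematical framework

### 2.1. The estimator and the design

Let $\Omega\subset\mathbb R^N$ be finite, or bounded and open, with uniform probability measure $\pi$. The model output $f(\omega,t)$ is continuous on $\overline\Omega\times[0,T]$, and the true dynamics are denoted by $g$. Except in Section 5, the data are $d_i=g(t_i)$. As in [3, Section 2.2], put
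$$q_n(\omega)=\exp\Big(-\sum_{i=1}^n\big(f(\omega,t_i)-d_i\big)^2\Big),\qquad Z_n=\int q_n\,d\pi,\qquad p_n=\frac{q_n\,\pi}{Z_n}.$$
We write $E_n$ for expectation under $p_n$. The EDE and the variance function are
$$D_n(t)=E_nf(\omega,t),\qquad V_n(t)=\operatorname{Var}_{p_n}f(\omega,t).$$

A *MINE sequence* is one in which $t_{n+1}$ maximizes $V_n$ on $[0,T]$ for every $n\ge0$. Ties may be broken arbitrarily. Such a sequence satisfies the relaxed criterion of [3],
$$\|V_n\|\le C_0V_n(t_{n+1}),\tag{2.1}$$
for every $C_0\ge1$.

Here $\|\cdot\|$ is the supremum norm, and $\|\cdot\|_{C^m}$ is the largest supremum norm of a derivative of order at most $m$. Primes denote time derivatives.

### 2.2. Model formulation

Fix integers $N\ge3$ and $\kappa\ge1$ with $(N-2)\kappa>1$, and put $\alpha=1/\kappa$. The simplest cases are $(N,\kappa)=(3,2)$ and $(4,1)$. Let $B$ be the open unit ball of $\mathbb R^N$. We use the parameter spaces
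$$\Omega_0=B,\qquad \Omega_\rho=B\cap\rho\mathbb Z^N\quad(\rho>0).$$

Let $T=2N$, and divide $[0,T]$ into $N$ windows with centres $a_j=2j-1$. Put $b(s)=\exp(-s^2/(1-s^2))$, with $b(\pm1)=0$. For $\delta>0$ define the $C^\infty$ function
$$F_0(\omega,a_j+s)=b(s)\big(\omega_j+s(\delta-\omega_j^2)\big),\qquad |s|\le1.$$
Our models have the form
$$f(\omega,t)=\theta(\omega)F(\omega,t),\qquad \theta(\omega)=(1-|\omega|^2)^\kappa,$$
with $F$ close to $F_0$.

The *reference problem* has $F=F_0$, $\Omega=B$ and true parameter $0$. Its true dynamics are $g_0(a_j+s)=\delta s\,b(s)$. In particular,
$$g_0(a_j)=0,\qquad g_0'(a_j)=\delta,\qquad \|g_0\|\ge\tfrac12e^{-1/3}\delta>\delta/3.$$

## 3. EDE inconsistency for noise-free data

### 3.1. Models with at most two parameters

We begin with an elementary estimate, which shows where a counterexample must be sought.

**Lemma 3.1.** *Suppose that $|f-g|\le\Delta$ and that (2.1) holds. Then $W_n=Z_n\|V_n\|$ is nonincreasing, and*
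$$W_n\le C_0(1+\Delta^2)(Z_n-Z_{n+1}).\tag{3.1}$$
*Consequently $nW_n\le C_0(1+\Delta^2)$ and $nW_n\to0$.*

**Theorem 3.1.** *Let $\Omega\subset\mathbb R^N$ be bounded and open, with $N\le2$. Let $f$ be Lipschitz in $\omega$, uniformly in $t$, and let $g=f(\omega_0,\cdot)$ with $\omega_0\in\Omega$. If (2.1) holds, then $\|D_n-g\|\to0$.*

*Proof.* Let $L$ be the Lipschitz constant. On the ball of radius $n^{-1/2}$ about $\omega_0$ we have $|f-g|\le Ln^{-1/2}$ and $q_n\ge e^{-L^2}$. Hence, in any dimension and for large $n$,
$$Z_n\ge cn^{-N/2},\qquad W_n\ge cn^{-N/2}\big(\|D_n-g\|-Ln^{-1/2}\big)_+^2.\tag{3.2}$$
For $N\le2$ the result follows from $nW_n\to0$. ∎

### 3.2. Design points attracted to crossing times

We use the convention $0^{-\gamma}=\infty$, so that the next theorem covers all $n$ when $\Omega=B$.

**Theorem 3.2.** *Let $N,\kappa$ be as in Section 2.2, let $\delta>0$ be sufficiently small in terms of $N$ and $\kappa$, and let*
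$$0<\gamma<2\kappa\min\Big\{1,\frac{N}{2\kappa+1}\Big\}.$$
*There are $\varepsilon>0$ and $K<\infty$ with the following property. Suppose that*
$$\|F-F_0\|_{C^2}\le\varepsilon,\qquad\|g-g_0\|_{C^1}\le\varepsilon,\qquad0\le\rho\le\varepsilon,\tag{3.3}$$
*and consider the model $f=\theta F$ on $\Omega_\rho$. Then $\|g\|\ge\delta/3$, and $g$ has a simple zero $\tau_j$ near each $a_j$. For $1\le n\le\rho^{-\gamma}$, every MINE sequence satisfies*
$$\min_j|t_n-\tau_j|\le\frac K{\sqrt n},\qquad\|D_n\|\le\frac K{\sqrt n},\qquad\|V_n\|\le\frac Kn.$$

Two effects combine in the proof. Suppose first that all measurements are made at the zeros $\tau_j$. The parameters with $\theta\lesssim n^{-1/2}$ then fit the data, and their volume has order $n^{-\alpha/2}$. The parameters near the truth that fit the data have volume of order $n^{-N/2}$. Their contribution to the variance is about $n^{-(N-\alpha)/2}=o(1/n)$, which is too small to influence the design.

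The second effect keeps the measurements near the zeros. A positive datum in window $j$ moves weight toward $\omega_j>0$. Through the term $-s\omega_j^2$ in $F_0$, this moves the peak of the variance to the left. Since $g$ is increasing there, the peak moves toward $\tau_j$. The design thus acts as an integral controller that drives the data to zero.

We need three lemmas, which are proved in Section 6. The first describes the reference problem.

**Lemma 3.2.** *For sufficiently small $\delta$, every MINE sequence of the reference problem uses only the points $a_j$. At each step, the numbers of visits to these points differ by at most one. If $N$ divides $n$, then the values $V_n(a_j)$ are equal and $V_n'(a_j)=0$.*

Next we introduce the scaling limit of $p_n$. For $S\in\mathbb R^N$ and $w\in(0,\infty)^N$, let $E_{S,w}$ denote expectation under the probability measure proportional to
$$h^{\alpha-1}\exp\Big(\sum_j\big(2S_jh\xi_j-w_jh^2\xi_j^2\big)\Big)\,dh\,d\xi,\qquad h>0,\quad|\xi|=1.$$
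Put $X(t)=hF_0(\xi,t)$ and $U(t;S,w)=\operatorname{Var}_{S,w}X(t)$. The function $U$ is smooth in all its arguments. Write $\mathbf 1=(1,\dots,1)$.

**Lemma 3.3.** *Let $\delta\le1/N$.*

*(a) The maximizers of $U(\cdot\,;0,\mathbf1)$ are exactly the $a_j$. Moreover, $U''(a_j;0,\mathbf1)<0$.*

*(b) For every $w$ we have $U'(a_j;0,w)=0$.*

*(c) There are $\beta,\mu>0$ and $\nu\in\mathbb R$ such that*
$$\partial_{S_l}U'(a_j;0,\mathbf1)=-\beta\,1_{j=l},\qquad\partial_{w_l}U(a_j;0,\mathbf1)=-\nu-\mu\,1_{j=l}.$$

Fix disjoint closed intervals $J_j$, centred at $a_j$, on which $g_0'\ge3\delta/4$ and $U''(\cdot\,;0,\mathbf1)<0$. For small $\varepsilon$ we have $g'\ge\delta/2$ on $J_j$. Thus $g$ has exactly one zero $\tau_j$ there, and $|\tau_j-a_j|\le2\varepsilon/\delta$.

At step $n$ we write $k=n/N$. Let $j(i)$ be the index of the point $\tau_j$ nearest to $t_i$, and set
$$k_j=\#\{i\le n:j(i)=j\},\qquad w_j=\frac{k_j}k,\qquad S_j=\frac1{\sqrt k}\sum_{i\le n,\ j(i)=j}d_i.$$

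**Definition 3.1.** The design $t_1,\dots,t_n$ is *$\eta$-regular* if
$$|t_i-\tau_{j(i)}|\le\eta/\sqrt i\quad(1\le i\le n),\qquad\max_jk_j-\min_jk_j\le1+\eta k.$$

From now on, the positive constants $c,C$ and those implicit in $O(\cdot)$ depend only on $N,\kappa,\delta,\gamma$. An $\eta$-regular design satisfies
$$|d_i|\le C\eta/\sqrt i,\qquad|S|\le C\eta,\qquad|w_j-1|\le\eta+1/k.\tag{3.4}$$

**Lemma 3.4.** *For each sufficiently small $\eta>0$ there are $n_1$ and $\varepsilon_1>0$ such that the following holds. Assume (3.3) with $\varepsilon\le\varepsilon_1$. Let $n_1\le n\le\rho^{-\gamma}$, and let $t_1,\dots,t_n$ be $\eta$-regular. Then*
$$\|\sqrt kD_n-E_{S,w}X\|\le\eta^2,\qquad\|kV_n-U(\cdot\,;S,w)\|_{C^2}\le\eta^2.\tag{3.5}$$
*If also $|t_{n+1}-\tau_l|\le\eta/\sqrt{n+1}$ and $z=\sqrt k\,d_{n+1}$, then*
$$\big\|k^2(V_{n+1}-V_n)-(z\,\partial_{S_l}+\partial_{w_l})U(\cdot\,;S,w)\big\|_{C^1}\le\eta^2.\tag{3.6}$$

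*Proof of Theorem 3.2.* Choose $0<\lambda<\Lambda$ so that $-\Lambda/2\le U''(\cdot\,;0,\mathbf1)\le-2\lambda$ on every $J_j$. Put $c_*=\lambda/\sqrt{2N}$. We track the slope and height of the variance at the crossing times:
$$x_j(n)=(n/N)^{3/2}V_n'(\tau_j),\qquad y_j(n)=V_n(\tau_j).$$
The statement to be proved by induction is
$$t_1,\dots,t_n\text{ is }\eta\text{-regular},\qquad|x_j(n)|\le c_*\eta\ \text{ for all }j.\tag{$I_n$}$$

We first choose $\eta$ small. We then choose a multiple $n_0$ of $N$ with $n_0\ge\max\{n_1,N\eta^{-4}\}$. Finally we choose $\varepsilon\le\varepsilon_1$ small, and in particular so that $|\tau_j-a_j|\le\eta^2$ and $\|g\|\ge\delta/3$.

*Step 0: the initial segment.* For small $\varepsilon$, every MINE sequence is $\eta$-regular at step $n_0$ and satisfies
$$|x_j(n_0)|\le\eta^2,\qquad|y_j(n_0)-y_l(n_0)|\le n_0^{-2}.\tag{3.7}$$
Otherwise take counterexamples with $\varepsilon\to0$ along which $t_1,\dots,t_{n_0}$ converge. The priors converge weakly to the uniform measure on $B$. Hence $V_0,\dots,V_{n_0}$ converge in $C^1$ to the variance functions of the reference problem with the limiting times. These times therefore form the start of a MINE sequence for that problem, and Lemma 3.2 gives a contradiction. In particular, $(I_{n_0})$ holds.

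Now let $n\le\rho^{-\gamma}$, and assume $(I_m)$ for $n_0\le m\le n$. Steps 1–3 are written for the index $n$, but they apply to each such $m$.

*Step 1: the next point.* By (3.4) and (3.5), $kV_n$ is within $C\eta$ of $U(\cdot\,;0,\mathbf1)$ in $C^2$. Thus $t_{n+1}$ is interior to some $J_l$, and $-\Lambda\le kV_n''\le-\lambda$ on $J_l$. Since $V_n'(t_{n+1})=0$, the mean value theorem gives
$$t_{n+1}-\tau_l=\frac{x_l(n)}{\lambda_n\sqrt k},\qquad\lambda\le\lambda_n\le\Lambda.$$
The choice of $c_*$ yields $|t_{n+1}-\tau_l|\le\eta/\sqrt{n+1}$. Since $\delta/2\le g'\le C$ on $J_l$, we also have
$$z=\sqrt k\,d_{n+1}=\chi_nx_l(n),\qquad c\le\chi_n\le C.\tag{3.8}$$
Expanding $V_n$ about its maximizer gives
$$y_l(n)\ge\|V_n\|-Cn^{-2}\ge y_j(n)-Cn^{-2}\quad\text{for all }j.\tag{3.9}$$

*Step 2: the counts stay balanced.* We have $|kV_n'(\tau_j)|\le c_*\eta/\sqrt k\le C\eta^2$. By (3.5), it follows that $U'(a_j;S,w)=O(\eta^2)$. On the other hand, Lemma 3.3 and Taylor's formula give $U'(a_j;S,w)=-\beta S_j+O(\eta^2)$. This improves (3.4) to
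$$|S|\le C\eta^2.\tag{3.10}$$

Since $t_{n+1}$ maximizes $V_n$ and lies within $2\eta^2$ of $a_l$, we obtain
$$C\eta^2\ge U(a_j;S,w)-U(a_l;S,w)=\mu(w_l-w_j)+O(\eta^2).$$
For small $\eta$ this gives $k_l\le k_j+\eta k$ for all $j$. Together with Step 1, it shows that $t_1,\dots,t_{n+1}$ is $\eta$-regular.

*Step 3: the increments.* By Lemma 3.3(b) and (3.10), $\partial_{w_l}U'(a_j;S,w)=O(\eta^2)$. Also $z=O(\eta)$. Hence (3.6) and Lemma 3.3(c) give
$$k^2\big(y_j(n+1)-y_j(n)\big)=-\nu-\mu1_{j=l}+O(\eta),\tag{3.11}$$
$$k^2\big(V_{n+1}'-V_n'\big)(\tau_j)=-\beta z1_{j=l}+O(\eta^2).$$
We insert (3.8) into the second formula. The change of normalization from $n$ to $n+1$ contributes $O(\eta/n)=O(\eta^2/\sqrt k)$. Therefore
$$x_j(n+1)=\Big(1-\frac{\beta\chi_n}{\sqrt k}1_{j=l}\Big)x_j(n)+O\Big(\frac{\eta^2}{\sqrt k}\Big).\tag{3.12}$$
The factor multiplying $x_j(n)$ lies in $[0,1]$, because $k\ge\eta^{-4}$.

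*Step 4: every window is revisited in bounded time.* We claim that there is an integer $G$, independent of $\eta$, such that any $G$ consecutive steps among $n_0+1,\dots,n+1$ visit every window. We will require $\eta\le1/G$, which ensures $G\le n_0$.

Suppose that steps $m+1,\dots,m+G$ omit window $j$. By moving this block backward, we may assume that $m=n_0$ or $j(m)=j$. By (3.7), or by (3.9) and (3.11), we have $y_l(m)-y_j(m)\le Cm^{-2}$ for every $l$.

Some window $l$ is visited at least $G/N$ times in the block. By (3.11), each such visit changes $y_l-y_j$ by $k^{-2}(-\mu+O(\eta))$. Every other step in the block changes it by $O(\eta k^{-2})$. Just before the last visit to $l$, therefore,
$$y_l-y_j\le m^{-2}\big(C-c(G/N-1)+CG\eta\big).$$
But (3.9) requires $y_l-y_j\ge-Cm^{-2}$ at that moment. This is impossible if $G$ is a large enough constant and $\eta\le1/G$.

*Step 5: closing the induction.* Fix $j$, and let $m_1<m_2<\cdots$ be the indices in $[n_0,n]$ with $j(m_i+1)=j$. By (3.12), one step increases $|x_j|$ by at most $C\eta^2$. Hence (3.7) and Step 4 give
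$$|x_j(m_1)|\le\eta^2+CG\eta^2\le c_*\eta/2.$$
If $|x_j(m_i)|\le c_*\eta/2$, then (3.12) and $m_{i+1}-m_i\le G$ give
$$|x_j(m_{i+1})|\le\Big(1-\frac c{\sqrt{m_i}}\Big)\frac{c_*\eta}2+\frac{CG\eta^2}{\sqrt{m_i}}\le\frac{c_*\eta}2$$
for small $\eta$. The index $n+1$ comes at most $G$ steps after $n_0$ or after some $m_i$. Thus
$$|x_j(n+1)|\le c_*\eta/2+CG\eta^2\le c_*\eta,$$
which proves $(I_{n+1})$.

For $n_0\le n\le\rho^{-\gamma}$, the conclusions follow from $(I_n)$ and (3.5). Enlarging $K$ covers $n<n_0$. ∎

### 3.3. The set of parameters at which the EDE fails

**Theorem 3.3.** *Let $\Omega$ be the open unit ball of $\mathbb R^3$. There are $\delta,r>0$ and a nonempty open set $\mathcal F\subset C^2(\overline\Omega\times[0,6])$ with the following property. Suppose that $F\in\mathcal F$, $f=(1-|\omega|^2)^2F$, and $g=f(\omega_0,\cdot)$ with $|\omega_0|<r$. Then every MINE sequence satisfies*
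$$\|D_n\|\to0\quad\text{and}\quad\|V_n\|\to0,\qquad\text{although}\quad\|g\|\ge\delta/3.$$
*The model $f$ can be chosen to be a polynomial for which distinct parameters in $\Omega$ have distinct dynamics.*

*Proof.* Apply Theorem 3.2 with $(N,\kappa)=(3,2)$ and $\rho=0$. Let $\mathcal F$ be the open ball of radius $\varepsilon/2$ about $F_0$. Then $\|g-g_0\|_{C^1}\le\varepsilon/2+C|\omega_0|$, so (3.3) holds when $r$ is small.

For identifiability, consider
$$v(\omega)=\big(F(\omega,a_j),F'(\omega,a_j)\big)_{j\le N}.$$
For $F_0$ this is $(\omega_j,\delta-\omega_j^2)_j$, which never vanishes. If $v(\tilde\omega)=uv(\omega)$ with $u>0$, then $\tilde\omega=u\omega$ and $(1-u)(\delta+u\omega_j^2)=0$, so $u=1$. If $Dv(\omega)\dot\omega=uv(\omega)$ with $u\in\mathbb R$, then $\dot\omega=u\omega$ and $u(\delta+\omega_j^2)=0$, so $\dot\omega=0$.

Thus $v/|v|$ is an embedding of the closed ball. This property persists under $C^1$-small changes of $v$. Since $\theta>0$ on $\Omega$, the model $\theta F$ is identifiable whenever $F$ is sufficiently close to $F_0$ in $C^2$. Polynomials are dense in $C^2$, so $F$ may be taken to be one. ∎

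A polynomial of degree $d$ in $t$ is the output $x_0$ of the linear system $\dot x_i=x_{i+1}$ for $i<d$, $\dot x_d=0$, with $x_i(0)=\partial_t^if(\omega,0)$. The example is therefore an ODE model in the sense of [3]. By Theorem 3.1, its number of parameters is minimal.

With more parameters, failure can be typical.

**Theorem 3.4.** *Let $\delta$ be as in Theorem 3.3. For every $\zeta>0$ there are a $C^\infty$ model on a bounded convex open set $\Omega$ and an open set $\Omega'\subset\Omega$ with $\pi(\Omega')\ge1-\zeta$ such that*
$$\liminf_{n\to\infty}\|D_n-g\|\ge\delta/3$$
*for every true parameter in $\Omega'$ and every MINE sequence.*

*Proof.* Place $P$ copies of the three-parameter model $\theta F_0$ on consecutive time intervals. Give each copy its own parameters, so that $\Omega=B^P$. The resulting model is smooth, because each copy vanishes to infinite order at the ends of its interval. The measure $p_n$ is a product. Hence the measurements in each interval follow the MINE rule for that copy.

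We claim that every copy is measured infinitely often. At least one copy is. Its maximal variance has lower limit zero, since otherwise (3.1) would make its normalizing constant decay exponentially, contrary to (3.2). When this copy is selected, its maximal variance is the global one, so $\liminf\|V_n\|=0$. A copy measured only finitely often would retain a fixed positive maximal variance. This proves the claim.

Let $\Omega'$ be the set on which at least one copy has $|\omega|<r$. On that copy's interval, Theorem 3.3 applies. Finally, $\pi(\Omega')=1-(1-r^3)^P$, which exceeds $1-\zeta$ for large $P$. ∎

## 4. The number of experiments on a finite parameter space

Replacing $B$ by a grid restores consistency, by [3, Theorem 3.2]. The next theorem bounds the time needed from both sides.

**Theorem 4.1.** *(a) Let $\Omega$ be finite, let $g=f(\omega_0,\cdot)$ with $\omega_0\in\Omega$, and suppose that $|f-g|\le\Delta$. Under (2.1),*
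$$\|D_n-g\|^2\le C_0(1+\Delta^2)\frac{|\Omega|}n.$$

*(b) For every $\zeta\in(0,1)$ there are a polynomial model on the unit ball of $\mathbb R^3$ and constants $c,\delta,n_*>0$ with the following property. For all sufficiently small $\rho>0$, there are at least $c|\Omega_\rho|$ true parameters in $\Omega_\rho$ for which every MINE sequence satisfies*
$$\|D_n-g\|\ge\delta/4\qquad\text{whenever}\quad n_*\le n\le|\Omega_\rho|^{1-\zeta}.$$

*Proof.* (a) Since $q_n(\omega_0)=1$, we have $W_n\ge\|D_n-g\|^2/|\Omega|$. Apply Lemma 3.1.

(b) Choose $\kappa\ge2$ and $\gamma$ with $3(1-\zeta)<\gamma<6\kappa/(2\kappa+1)$. Apply Theorem 3.2 with $N=3$ and a polynomial $F$ within $\varepsilon/2$ of $F_0$. As before, (3.3) holds for all true parameters in a fixed ball about $0$. This ball contains a fixed positive fraction of every sufficiently fine grid.

For small $\rho$ we have $|\Omega_\rho|^{1-\zeta}\le\rho^{-\gamma}$. In the stated range, with $n_*=(12K/\delta)^2$, it follows that $\|D_n\|\le\delta/12$, while $\|g\|\ge\delta/3$. ∎

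**Remark 4.1.** The delay in (b) is caused by the design. For the same model and true parameters, the bound $Z_n\ge cn^{-3/2}$ holds for every design, uniformly in small $\rho$. Since $1/Z_n=E_n(1/q_n)$, Jensen's inequality gives
$$\sum_{i\le n}\big(D_n(t_i)-g(t_i)\big)^2\le\log(1/Z_n)\le C(1+\log n).$$
The functions $D_n-g$ are uniformly Lipschitz in $t$. Cycling through a fixed, sufficiently fine set of times therefore reaches any prescribed accuracy after a number of experiments independent of $\rho$.

## 5. Comparison with noisy data

When the noise matches the likelihood, the failures form a null set. The following theorem adapts the standard argument used in [1, 6, 8], and we include it only for comparison.

**Theorem 5.1.** *Let $d_i=f(\omega_0,t_i)+\epsilon_i$, where the $\epsilon_i$ are independent $N(0,1/2)$ variables. Let the times be chosen by MINE, with measurable tie-breaking. For $\pi$-almost every $\omega_0$, we have $\|D_n-f(\omega_0,\cdot)\|\to0$ almost surely.*

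*Proof.* Draw $\omega_0$ from $\pi$. Then $p_n$ is its conditional law given the first $n$ observations. By martingale convergence [2] and equicontinuity, $D_n$ and $V_n$ almost surely converge uniformly. Their limits $D_\infty$ and $V_\infty$ are the conditional mean and variance given all the data.

Let $I$ be the intersection of $[0,T]$ with an interval having rational endpoints. Let $o_I$ be the supremum over $\omega$ of the oscillation of $f(\omega,\cdot)$ on $I$. On the event that $I$ is visited infinitely often, the average noise over these visits tends to zero, because each visit is chosen before its noise is drawn. The upper limit of the corresponding data averages is then within $o_I$ of $f(\omega_0,t)$ for every $t\in I$. Both the event and this limit are determined by the data, so $V_\infty\le o_I^2$ on $I$ on that event.

Thus $V_\infty$ vanishes at every cluster point of the design. It follows that $\|V_\infty\|=\lim V_n(t_{n+1})=0$, and so $D_\infty=f(\omega_0,\cdot)$ almost surely. Fubini's theorem completes the proof. ∎

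In the models of Theorems 3.3 and 3.4, deliberately adding this noise to exact data therefore repairs the method for almost every true parameter.

## 6. Proofs of supporting lemmas

### 6.1. Lemma 3.1 (Decay of the unnormalized variance)

*Proof.* We have $W_n=\max_t\min_y\int q_n(f(\omega,t)-y)^2\,d\pi$. This is nonincreasing because $q_n$ is. The inequality $1-e^{-x}\ge x/(1+x)$ for $x\ge0$ gives
$$Z_n-Z_{n+1}\ge\frac1{1+\Delta^2}\int q_n\big(f(\omega,t_{n+1})-d_{n+1}\big)^2d\pi\ge\frac{Z_nV_n(t_{n+1})}{1+\Delta^2}.$$
With (2.1), this proves (3.1). Hence $\sum_nW_n\le C_0(1+\Delta^2)$, and the remaining claims follow from monotonicity. ∎

### 6.2. Lemma 3.2 (The reference problem)

*Proof.* Suppose that the first $n$ points are centres, with counts $k_j$ differing by at most one. All the data vanish, so $q_n=\exp(-\theta^2\sum_jk_j\omega_j^2)$. This function does not involve $\delta$ and is even in each coordinate. Therefore
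$$V_n(a_j+s)=b(s)^2(A_j+s^2Q_j),\tag{6.1}$$
where
$$A_j=E_n\theta^2\omega_j^2,\qquad Q_j=\operatorname{Var}_{p_n}\big(\theta(\delta-\omega_j^2)\big)\le\delta^2E_n\theta^2+A_j.$$

Put $A=\max_jA_j$. The function $q_n$ is within a factor $e$ of $\exp(-k\theta^2|\omega|^2)$. Hence, with constants depending only on $N$ and $\kappa$,
$$\int_{|\omega|\le1/2}\theta^2q_n\,d\omega\le C(1+k)^{-N/2},\qquad\int_{1/2<|\omega|<1}\theta^2q_n\,d\omega\ge c(1+k)^{-1-\alpha/2}.$$
For the second bound, restrict to a shell on which $\theta$ is comparable to $(1+k)^{-1/2}$. Since $N>2+\alpha$, we obtain
$$E_n\theta^2\le CE_n\theta^2|\omega|^2\le CNA,$$
uniformly in $n$.

For small $\delta$ it follows that $Q_j\le3A/2$. Since $b(s)^2\le e^{-2s^2}$, formula (6.1) gives $V_n(a_j+s)<A$ for $s\ne0$. The next point is therefore a centre $a_j$ with $A_j=A$.

Suppose that $k_j<k_l$, and let $\omega^*$ be $\omega$ with coordinates $j$ and $l$ exchanged. Then
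$$\frac{q_n(\omega)}{q_n(\omega^*)}=\exp\big(\theta^2(k_l-k_j)(\omega_j^2-\omega_l^2)\big),$$
and so
$$2Z_n(A_j-A_l)=\int\theta^2(\omega_j^2-\omega_l^2)\big(q_n(\omega)-q_n(\omega^*)\big)\,d\pi>0.$$
The next centre thus has minimal count, which completes the induction. When $N$ divides $n$, the counts are equal, and the last assertion follows from (6.1) and symmetry. ∎

### 6.3. Lemma 3.3 (The limiting variance)

*Proof.* For $S=0$ the measure is even in each $\xi_j$. Thus $U(a_j+s;0,w)$ is even in $s$, which proves (b).

At $(S,w)=(0,\mathbf1)$, the variables $h$ and $\xi$ are independent and $\xi$ is uniform. Put $M_p=Eh^p$, and recall that
$$E\xi_j^2=\frac1N,\qquad E\xi_j^2\xi_l^2=\frac{1+2\cdot1_{j=l}}{N(N+2)}.$$
We have $U(a_j+s;0,\mathbf1)=b(s)^2(A+s^2Q)$, where
$$A=M_2/N,\qquad Q\le A\Big(N\delta^2+\frac3{N+2}\Big)<2A.$$
Since $b(s)^2\le e^{-2s^2}$ and $U''(a_j;0,\mathbf1)=2Q-4A$, this proves (a).

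Let $\tilde X=X-E_{S,w}X$. For all $(S,w)$, differentiation of the density gives
$$\partial_{S_l}U(t)=2\operatorname{Cov}\big(\tilde X(t)^2,X(a_l)\big),\qquad\partial_{w_l}U(t)=-\operatorname{Cov}\big(\tilde X(t)^2,X(a_l)^2\big).\tag{6.2}$$
Now $X(a_j)=h\xi_j$ and $X'(a_j)=h(\delta-\xi_j^2)$. At $(0,\mathbf1)$, the second formula yields the second claim of (c), with $\mu=2M_4/(N(N+2))$. The first yields
$$\partial_{S_l}U'(a_j)=4E\Big[h^2\xi_j\xi_l\big(h(\delta-\xi_j^2)-M_1(\delta-1/N)\big)\Big].$$
This vanishes for $l\ne j$. For $l=j$ it equals
$$\frac4N\Big[M_3\Big(\delta-\frac3{N+2}\Big)+M_1M_2\Big(\frac1N-\delta\Big)\Big]\le\frac{4M_3}N\Big(\frac1N-\frac3{N+2}\Big)<0,$$
where we used $M_1M_2\le M_3$ and $\delta\le1/N$. ∎

### 6.4. Lemma 3.4 (Convergence to the scaling limit)

*Proof.* On $\Omega_\rho$ define
$$H=\sqrt k\,\theta(\omega),\qquad X_n(t)=\sqrt kf(\omega,t)=HF(\omega,t),\qquad Y=\big(X_n(\tau_j)\big)_j.$$
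The function $X_n$ and its first two time derivatives are bounded by $CH$. Let $\operatorname{Vol}_\rho$ be Lebesgue measure on $B$ if $\rho=0$, and $\rho^N$ times counting measure on $\Omega_\rho$ otherwise.

*The likelihood.* The measure $p_n$ is proportional to $e^\ell\operatorname{Vol}_\rho$, where
$$\ell=\sum_{i\le n}\big(2d_if(\omega,t_i)-f(\omega,t_i)^2\big).$$
By regularity, $f(\omega,t_i)=Y_{j(i)}/\sqrt k+r_i$ with $|r_i|\le C\eta\theta/\sqrt i$. Hence
$$\ell=\sum_j(2S_jY_j-w_jY_j^2)+R,\qquad R=\sum_i\Big(2d_ir_i-r_i^2-\frac{2r_iY_{j(i)}}{\sqrt k}\Big).$$
By (3.4),
$$|R|\le C\eta^2\theta(1+\log n)+C\eta\theta|Y|.\tag{6.3}$$
For $\eta\le1/8$ and $k\ge8$ we have $w_j\ge3/4$, so
$$\ell\le C-\tfrac12|Y|^2+C_1\eta^2\theta\log n,\tag{6.4}$$
with $C_1$ independent of $\eta$. The assumptions on $N,\kappa,\gamma$ allow us to take $\eta$ so small that
$$1+\frac\alpha2+C_1\eta^2<N\min\Big\{\frac12,\frac1\gamma\Big\}.\tag{6.5}$$

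Suppose that the lemma fails for such an $\eta$. Then there is a sequence of counterexamples with $\varepsilon\to0$ and $n\to\infty$. After passing to a subsequence, $S$ and $w$ converge. If (3.6) is the estimate that fails, we may also assume that $z$ converges and that $l$ is fixed. In limiting expressions we use the same letters for these limits. Along the sequence,
$$\rho\le k^{-1/\gamma},\qquad\rho k^{\alpha/2}\to0,$$
because $\gamma<2\kappa$.

Put $\Gamma=(1+H^2)(1+|Y|^2)$.

*Claim.* Let $\varphi$ be continuous on $[0,\infty)\times\overline B$. Suppose that $|\varphi_n|\le C\Gamma$, and that $\varphi_n-\varphi(H,\omega)\to0$ uniformly on $\{H\le h_0\}$ for each $h_0$. Then
$$E_n\varphi_n\to E_{S,w}\varphi(h,\xi).\tag{6.6}$$

To prove the claim, we split $k^{\alpha/2}\int\varphi_ne^\ell\,d\operatorname{Vol}_\rho$ into three regions. We use the map $\Phi(\omega)=(F(\omega,\tau_j))_j$. It converges to the identity in $C^1(\overline B)$, and $Y=H\Phi$.

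*The inner region $|\omega|\le1/2$.* Eventually $|\Phi(\omega)-\Phi(\tilde\omega)|\ge|\omega-\tilde\omega|/2$. If $\omega_*$ minimizes $|\Phi|$ on $\overline B$, it follows that $|\Phi(\omega)|\ge|\omega-\omega_*|/4$. Since $\theta$ is bounded below in this region, $|Y|\ge c\sqrt k|\omega-\omega_*|$. Using (6.4) and $H^2\le k$, we bound the contribution by
$$Ck^{1+\alpha/2+C_1\eta^2}\int e^{-ck|\omega-\omega_*|^2}d\operatorname{Vol}_\rho\le Ck^{1+\alpha/2+C_1\eta^2}\big(k^{-1/2}+\rho\big)^N.$$
This tends to zero by (6.5).

*The region $|\omega|>1/2$, $H>h_0$.* Here $H/4\le|Y|\le CH$ and $\theta\log n\le CH$. Thus (6.4) gives $\Gamma e^\ell\le Ce^{-H}$. The set $\{H\le h\}$ is the shell $1-|\omega|^2\le h^\alpha k^{-\alpha/2}$, so
$$k^{\alpha/2}\operatorname{Vol}_\rho\{H\le h\}\le C(h^\alpha+\rho k^{\alpha/2})\le C(1+h^\alpha).$$
The contribution of this region therefore tends to zero as $h_0\to\infty$, uniformly along the sequence.

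*The shell $H\le h_0$.* Consider the part of $\{H\le h\}$ lying over a region $A$ of the unit sphere with piecewise smooth boundary. Its volume is $(1+o(1))|A|h^\alpha k^{-\alpha/2}/2$. Its $\operatorname{Vol}_\rho$-measure differs from its volume by $O(\rho)=o(k^{-\alpha/2})$.

Hence, on $\{H\le h_0\}$, the image of $k^{\alpha/2}\operatorname{Vol}_\rho$ under $\omega\mapsto(H,\omega)$ converges weakly to $\frac\alpha2h^{\alpha-1}dh\,d\xi$. On the same set, $R\to0$ uniformly by (6.3), and $Y-H\omega\to0$ uniformly. This identifies the limit of the contribution of the shell.

Letting $h_0\to\infty$ and dividing by the case $\varphi_n=1$ proves (6.6).

*Mean and variance.* Apply (6.6) to $X_n(t)$, $X_n(t)^2$ and their first two time derivatives. The time $t$ may vary along any convergent sequence, so the convergence is uniform in $t$. By continuity of the limiting moments in $(S,w)$, both left sides of (3.5) tend to zero.

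*One more measurement.* Put $X_*=X_n(t_{n+1})$. Then $|X_*-Y_l|\le CH/\sqrt n\le C$. Define
$$\Psi=2zX_*-X_*^2,\qquad\Psi_k=k(e^{\Psi/k}-1).$$
Since $\Psi\le z^2\le C$, we have $|\Psi_k|\le C|\Psi|\le C(1+|Y|^2)$. Also $\Psi_k-\Psi\to0$ uniformly on each shell $\{H\le h_0\}$.

The measure $p_{n+1}$ is proportional to $(k+\Psi_k)p_n$. With $\tilde X_n=X_n-E_nX_n$, this gives the exact identity
$$k^2(V_{n+1}-V_n)(t)=\frac{k\operatorname{Cov}_{p_n}(\tilde X_n(t)^2,\Psi_k)}{k+E_n\Psi_k}-\frac{k\operatorname{Cov}_{p_n}(\tilde X_n(t),\Psi_k)^2}{(k+E_n\Psi_k)^2}.$$
Every integrand here, and its time derivative, is bounded by $C\Gamma$. By (6.6), the right side converges in $C^1$ to
$$\operatorname{Cov}_{S,w}\big(\tilde X(t)^2,\ 2zX(a_l)-X(a_l)^2\big).$$
By (6.2), this is $(z\partial_{S_l}+\partial_{w_l})U(t;S,w)$. The left side of (3.6) therefore also tends to zero, which contradicts the choice of the sequence. ∎

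## 7. Conclusion

For exact data and the quadratic likelihood, the finiteness assumption in [3, Theorems 3.2 and 3.3] can be removed for Lipschitz models with at most two parameters. With three parameters it cannot be removed, even after discarding a null set of true parameters. On a grid, the same failure can persist for almost as many experiments as there are grid points. In the examples of Theorem 3.3, the measurements cluster at three times and the predicted variance tends to zero. These two signs therefore do not show that the dynamics have been identified.

The examples use a continuum of available times and outputs that vanish on the boundary of the parameter space. The size of the neighbourhood in Theorem 3.2 comes from a compactness argument and is not explicit. We do not know whether a single smooth finite-dimensional model can fail at almost every parameter, or whether failure on an open set occurs for the other likelihood exponents allowed in [3].
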